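# Posterior consistency and contraction rates for a spatially varying degree of informative sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the geostatistical model of Pati et al. (2011), in which the log sampling density enters the outcome mean with a coefficient $a$, and its extension in which $a$ varies over space. The domain is a fixed $d$-dimensional cube, the covariates are smooth, and the true fields are drawn from independent Matérn priors. Under any proper hyperprior, the posterior for $a$ is consistent if and only if the smoothness of the log sampling density exceeds neither that of the baseline surface nor that of $a$ by more than $d/2$. For Matérn fields this answers a question left open by Pati et al. We bound the contraction rate when the hyperprior has an atom at the true smoothnesses and the true covariance parameters of the location process. No estimator improves on this bound when $a$ is at least as smooth as the baseline. In the plane, with all smoothnesses at least $1/2$, the same polynomial exponent is attained under every proper hyperprior. For a constant coefficient and known hyperparameters, the rate holds at every true value of $a$, even under a flat prior.

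*Some key words*: Cox process; Fixed-domain asymptotics; Matérn covariance; Posterior contraction; Preferential sampling; Varying coefficient.

## 1. INTRODUCTION

Spatial data are often collected where the outcome is expected to be extreme, and an analysis that ignores this can be biased (Diggle et al., 2010). Pati et al. (2011) corrected for this by adding the log sampling density, multiplied by a coefficient $a$, to the outcome mean. Their main theorem gives weak posterior consistency. Its proof verifies the Kullback–Leibler condition of Schwartz (1965), so it concerns the joint density of a location and its outcome. That density does not determine $a$, and the theorem does not settle when $a$ can be learned or how quickly. They also proposed giving $a$ a Gaussian process prior, and asked whether it could then be estimated consistently. Amaral et al. (2024) fitted models with a spatially varying coefficient. Lu et al. (2025), who develop increasing-domain theory for preferential sampling, list this case as future work.

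The closest fixed-domain results concern regression on an observed spatial covariate. Bolin & Wallin (2024) related consistency of generalized least squares to the roughness of the covariate. Datta & Stein (2025) showed that a constant slope is estimable when the covariate is less than $d/2$ degrees smoother than the confounder, and not when it is more than $d/2$ degrees smoother. They allow measurement error and dependence between the two fields. Huang (2026) found the same frontier for a nonlinear response function. Castruccio (2026) obtained polynomial rates, with a logarithmic boundary case, for covariance parameters of a stationary Gaussian field observed with error. We therefore do not claim the threshold $d/2$ for a constant slope as new.

In our problem the covariate is latent and is seen only through a point pattern, and the coefficient is an unknown function. We give a necessary and sufficient condition for posterior consistency, including the boundary case. It involves the smoothness of $a$ itself, because a rough coefficient acts as a second confounder. We then give a contraction rate, which is optimal when $a$ is at least as smooth as the baseline, and conditions on the hyperprior under which it is attained. To our knowledge these are the first such results for the degree of informative sampling, and the rates are new for this model even when $a$ is constant. All proofs are in the Appendix.

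## 2. SPATIALLY VARYING INFORMATIVE SAMPLING MODEL

Let $\mathcal D=[0,1]^d$. Given continuous functions $\xi,\eta,a$ and $\sigma>0$, the pairs $(s_i,y_i)$ are independent, $s_i$ has density $p$, and

$$
y_i\mid s_i\sim N\{\mu(s_i),\sigma^2\},\qquad \mu(s)=\eta(s)+a(s)\xi(s),\qquad p(s)=\frac{\exp\{\xi(s)\}}{\int_{\mathcal D}\exp\{\xi(s')\}ds'}. \tag{1}
$$

With covariates $x(s)$, we write

$$
\xi=x^{\rm T}\beta_\xi+\xi_r,\qquad \eta=x^{\rm T}\beta_\eta+\eta_r,\qquad a=\beta_a+a_r. \tag{2}
$$

The constant model of Pati et al. (2011) has $a_r=0$, and we then set $\nu_a=\infty$.

ASSUMPTION 1. *The covariates are infinitely differentiable on $\mathbb R^d$. The coefficients $\beta_\xi,\beta_\eta,\beta_a$ have fixed normal priors, independent of each other and of the other parameters, and ${\rm var}(\beta_a)>0$.*

ASSUMPTION 2. *Given hyperparameters $\psi$, the fields $\xi_r$, $\eta_r$ and, outside the constant model, $a_r$ are independent mean zero Matérn processes. Each has its own variance $\tau^2$, range $\rho$ and smoothness $\nu$ in $(0,\infty)$. The vector $\psi$ consists of these parameters and $\sigma$, and has any proper prior.*

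The triples $(\xi,\eta,a)$ and $(\xi,\eta-h\xi,a+h)$ generate the same data for every continuous $h$. No procedure can therefore be consistent for $a$ at every continuous truth. We instead take the true fields to be realizations of the assumed processes, as is usual in geostatistics. Thus ${\rm pr}$ and $E$ refer to the law under which $(\psi_0,\xi_0,\eta_0,a_0)$ is drawn from the prior and an infinite sequence of observations is drawn from (1). We write $\Pi_n$ for the posterior given the first $n$ observations, and $\|\cdot\|$ for the $L^2(\mathcal D)$ norm.

## 3. THEORETICAL PROPERTIES

### 3·1. *Posterior consistency*

Let $\theta=\min(\nu_\eta,\nu_a)$. Consistency is governed by the condition

$$
\nu_\xi\le\theta+d/2. \tag{3}
$$

Let $\nu(f)=\sup\{u:f\in C^u(\mathcal D)\}$ denote the Hölder exponent of a function $f$.

THEOREM 1. *Under Assumptions 1–2, the following statements hold with probability one.*

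(i) *The posterior of $(p,\mu)$ is consistent in supremum norm.*

(ii) *If $\psi_0$ satisfies (3), then $\Pi_n(\|a-a_0\|_\infty>\epsilon)\to0$ for every $\epsilon>0$.*

(iii) *If $\psi_0$ violates (3), then $\lim_{\epsilon\downarrow0}\limsup_n\Pi_n(\|a-a_0\|\le\epsilon)=0$.*

(iv) *Condition (3) holds for $\psi_0$ if and only if $\nu(\log p_0)\le\nu(\mu_0)+d/2$.*

*Moreover, no estimator of $a_0$ is consistent on a set of positive probability on which (3) fails.*

In the plane, (3) holds whenever $\nu_\xi\le1$, however rough $a$ and $\eta$ are. By part (iv), the data themselves determine in the limit whether it holds. The term $\nu_a$ appears because a very smooth $\xi$ allows a local change $\phi$ in the baseline to be offset by the change $-\phi/\xi$ in the coefficient.

### 3·2. *Contraction rates*

Under (3), let $\Delta=d+2\theta-2\nu_\xi\ge0$ and define

$$
I_n=\begin{cases}n^{\Delta/\{2\max(\nu_\xi,\theta)+d\}},&\Delta>0,\\ \log n,&\Delta=0,\end{cases}
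\qquad \varepsilon_n=I_n^{-\nu_a/(2\nu_a+d)}. \tag{4}
$$

In the constant model $\varepsilon_n=I_n^{-1/2}$. The quantity $I_n$ acts as an effective sample size for $a$.

THEOREM 2. *Suppose that Assumptions 1–2 hold.*

(i) *Let $\Theta$ be the event that $(\tau_\xi,\rho_\xi,\nu_\xi,\nu_\eta,\nu_a)$ takes a given value satisfying (3). If $\Theta$ has positive prior probability, then for every $M_n\to\infty$,*
$$E\{\Pi_n(\|a-a_0\|>M_n\varepsilon_n)\mid\Theta\}\to0 .$$

(ii) *If $\psi_0$ satisfies (3) and $\nu_a\ge\nu_\eta$, there is $C=C(\psi_0)$ such that, for all $n\ge3$, all $c>0$ and every possibly randomized estimator $\hat a$,*
$${\rm pr}(\|\hat a-a_0\|\le c\varepsilon_n\mid\psi_0)\le Cc .$$
*In particular, $E\{\Pi_n(\|a-a_0\|\le c\varepsilon_n)\mid\psi_0\}\le Cc$.*

When $\nu_a\ge\nu_\eta$, which includes the constant model, the two parts match with no logarithmic gap. Part (i) covers known hyperparameters, and discrete hyperpriors that include the true value. For example, take $d=2$ and exponential covariances for $\xi_r$ and $\eta_r$. The exact rate is $n^{-1/3}$ for a constant coefficient and $n^{-1/9}$ if $a_r$ also has exponential covariance. For a constant coefficient with $\nu_\xi=3/2$ and $\nu_\eta=1/2$, it is $(\log n)^{-1/2}$.

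The next result removes the need for an atom.

THEOREM 3. *Suppose that Assumptions 1–2 hold with $d=2$. Let $\mathcal R$ be the event that $\psi_0$ satisfies (3) strictly and $\min(\nu_\xi,\nu_\eta,\nu_a)\ge1/2$. For every $\delta>0$, with $\varepsilon_n$ evaluated at $\psi_0$,*
$$1_{\mathcal R}\,\Pi_n(\|a-a_0\|>n^\delta\varepsilon_n)\to0\quad\text{in probability.}$$

### 3·3. *Flat prior on a constant coefficient*

Pati et al. (2011) also studied posterior propriety under a flat prior on a constant $a$. We obtain a rate under this prior, at every true value. Let $P_a$ be the law of the data when the coefficient equals $a$ and $\xi,\eta$ are drawn from their priors.

THEOREM 4. *Consider the constant model under Assumptions 1–2, with $\psi$ known and satisfying (3). Fix $a_0\in\mathbb R$, and replace the normal prior on $a$ by a bounded, possibly improper, density $\pi$ that is bounded away from zero near $a_0$. Then the posterior is almost surely proper for all large $n$, and $\Pi_n(|a-a_0|>M_n\varepsilon_n)\to0$ in $P_{a_0}$-probability for every $M_n\to\infty$.*

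## 4. DISCUSSION

The data identify $a$ through the fine-scale agreement between the outcome surface and the sampling density. This relies on the independence of $\xi$ and $(\eta,a)$, which is a substantive assumption. It also explains why a spatially varying coefficient is learned slowly.

Three questions remain open here. When $\nu_a<\nu_\eta$, the consistency threshold is exact but we prove only an upper bound on the rate. For hyperpriors without atoms, our rate requires $d=2$ and smoothnesses of at least $1/2$, and it loses an arbitrarily small power of $n$. Finally, we assume smooth covariates, whereas Pati et al. (2011) need only bounded ones. A rough known covariate carries additional information about the variation of $a$ and may change the threshold.

## APPENDIX

### *Notation and two lemmas*

We drop the subscript $0$ from true values. Unless stated otherwise we condition on $\psi$, and constants may depend on it. Put $\alpha=\nu_\xi$ and $t=\theta+d/2$, so that (3) reads $\alpha\le t$. Write $\|\cdot\|_u$ for the norm of the Sobolev space $H^u(\mathcal D)$. Let $H_a$, with norm $\|\cdot\|_a$, be $H^{\nu_a+d/2}$, or the constants in the constant model. In both cases $H_a\subset H^t$.

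A Matérn spectral density lies between two multiples of $(1+|\omega|^2)^{-\nu-d/2}$. Hence the Cameron–Martin spaces of $\xi,\eta,a$ are $H^{\alpha+d/2}$, $H^{\nu_\eta+d/2}$ and $H_a$, up to equivalent norms, and they contain the prior means. Paths of smoothness $\nu$ lie in $C^u$ for all $u<\nu$, and their $C^u$ norms have Gaussian tails. For a finite signed measure $L$, write $Lf=\int f\,dL$, and let $\|L\|_{t*}$ and $\|L\|_{a*}$ be its norms in the duals of $H^t$ and $H_a$. Then

$$
E(L\eta)^2\le C\|L\|_{t*}^2,\qquad E(La)^2\le C\|L\|_{a*}^2\le C\|L\|_{t*}^2. \tag{A1}
$$

Fix an integer $k$ larger than $\nu+d/2$ for each finite smoothness $\nu$. Let $\mathcal C_j$ be the partition of $\mathcal D$ into dyadic cubes $Q$ of side $2^{-j}$, with lower corners $s_Q$. Let $V_j$ consist of the functions that are polynomials of degree less than $k$ on each such cube. For bounded $f$, choose $f_j\in V_j$ to minimize each $e_Q(f)=\sup_Q|f-f_j|$, and put
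$$\Omega_j(f)^2=\sum_{Q\in\mathcal C_j}|Q|\,e_Q(f)^2 .$$
Then $\|f-f_j\|\le\Omega_j(f)$, and for $u<k$,

$$
\sum_{j\ge0}2^{2ju}\Omega_j(f)^2\le C\|f\|_u^2\quad(u>d/2),\qquad e_Q(f)\le C2^{-ju}\|f\|_{C^u}. \tag{A2}
$$

The first inequality is the oscillation characterization of $H^u=B^u_{2,2}$ (Triebel, 1992, §3.5.1). The second is Taylor's theorem.

A polynomial $P$ of degree less than $2k$ on $Q\in\mathcal C_j$ satisfies $|Q|\sup_QP^2\le C\int_QP^2$ and $\sup_Q|\nabla P|\le C2^j\sup_Q|P|$. Thus, for a fixed integer $A$, we have $|P|\ge\sup_Q|P|/2$ on some subcube in $\mathcal C_{j+A}$. Also,

$$
\sum_{Q\in\mathcal C_j}|Q|\sup_Qf^2\le C\{\|f\|^2+\Omega_j(f)^2\}. \tag{A3}
$$

Choose $\chi$ on $\mathcal D$ that is constant on the cubes of some dyadic partition, has $\|\chi\|=1$, and is orthogonal to all polynomials of degree less than $2k$. For $Q\in\mathcal C_j$, let $\chi_Q(s)=2^{jd/2}\chi\{2^j(s-s_Q)\}$ on $Q$ and zero elsewhere. Put $z_Q(f)=\int\chi_Qf$ and $z_j(f)=\{z_Q(f)\}_{Q\in\mathcal C_j}$. The Euclidean norm satisfies $|z_j(f)|\le\min\{\|f\|,\Omega_j(f)\}$. We write $v\circ z_j(f)$ for the vector with entries $v(s_Q)z_Q(f)$.

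LEMMA 1. *Let $f$ be the sum of a Matérn field of smoothness $\nu$ and an independent continuous function, and let $0<\kappa<1$. There are a constant $c>0$ and an almost surely finite $j_1$ such that*
$$|v\circ z_j(f)|\ge c2^{-j\nu}\|v\|\qquad\{j\ge j_1,\ l\le(1-\kappa)j,\ v\in V_l\}.$$

*Proof.* Condition on the independent function. Take a smooth $\phi$, compactly supported in $(0,1)^d$, with $\int\chi\phi=1$, and define $\phi_Q$ like $\chi_Q$. For $g=\sum b_Q\phi_Q$ we have $b^{\rm T}z_j(g)=|b|^2$. We also have $\|g\|_u\le C2^{ju}|b|$, by disjointness of supports for integer $u$ and by interpolation otherwise. Taking $u=\nu+d/2$ shows that ${\rm cov}\{z_j(f)\}\ge c_12^{-j(2\nu+d)}I$.

Let $B$ be a dyadic cube of level at most $(1-\kappa/2)j$. It contains $N\ge2^{\kappa jd/2}$ cubes of $\mathcal C_j$. A ball of radius $R$ in $\mathbb R^N$ has volume at most $(2\pi eR^2/N)^{N/2}$. Bounding the normal density therefore gives
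$$
{\rm pr}\Big\{\sum_{Q\subset B}z_Q(f)^2\le e^{-3}c_12^{-2j\nu}|B|\Big\}\le e^{-N}.
$$
There are at most $2^{jd+1}$ such $B$. By the Borel–Cantelli lemma, none of these events occurs for large $j$. Within each cube of $\mathcal C_l$, apply this to a subcube $B\in\mathcal C_{l+A}$ on which $|v|$ is at least half its maximum, and sum. □

LEMMA 2. *If $f\in C^u$ with $u<k$, $h$ is bounded, $l\le j$ and $v\in V_l$, then*
$$
|z_j(hf)-v\circ z_j(f)|\le C\|f\|_{C^u}\big\{\Omega_j(h)+2^{-ju}(\|h-v\|+2^{l-j}\|v\|)\big\}.
$$

*Proof.* On $Q$, write $h-v(s_Q)=(h-h_j)+(h_j-v)+\{v-v(s_Q)\}$. The first term contributes at most $\|f\|_\infty\Omega_j(h)$. For a polynomial $P$ of degree less than $k$, the vanishing moments give $|z_Q(Pf)|\le\|P\|_{L^2(Q)}e_Q(f)$. Apply this and (A2) to the other two terms. Their $L^2(\mathcal D)$ norms are at most $\Omega_j(h)+\|h-v\|$ and $C2^{l-j}\|v\|$. □

### *Proof of Theorem 1*

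Let $\mathcal F$ be the $\sigma$-field of the infinite data sequence, completed by null sets, and let $\mathcal A$ be the event that (3) holds. The empirical distributions determine $p$ and $\mu$, so both are $\mathcal F$-measurable. So is $z_Q(\xi)=z_Q(\log p)$.

*Step 1: the event $\mathcal A$ is observable.* If $f\in C^u$ on a dyadic cube $B$ and $u<k$, then $|1_B\circ z_j(f)|=O(2^{-ju})$. Lemma 1 thus gives $\nu(\log p)=\alpha$. Clearly $\nu(\mu)\ge\min(\alpha,\theta)$.

Suppose that $\theta<\alpha$. If $\theta=\nu_\eta$, Lemma 1 applied to $\mu$ gives $\nu(\mu)=\theta$. If $\theta=\nu_a<\nu_\eta$ and $\nu(\mu)>\theta$, then $a=(\mu-\eta)/\xi$ has Hölder exponent above $\nu_a$ on a dyadic cube where $\xi$ does not vanish. This contradicts Lemma 1. Hence $\nu(\mu)=\theta$ whenever $\theta<\alpha$. This proves (iv), and shows that $\mathcal A\in\mathcal F$.

*Step 2: recovery of $a$ on $\mathcal A$.* We localize the ratio of local differences used by Datta & Stein (2025), and average it over scales. Fix a dyadic cube $G$. For large $j$ and $l=\lfloor j/2\rfloor$, define
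$$
L_jf=\sum_{B\in\mathcal C_l,\,B\subset G}|B|\,\frac{\sum_{Q\in\mathcal C_j,\,Q\subset B}z_Q(\xi)z_Q(f)}{\sum_{Q\in\mathcal C_j,\,Q\subset B}z_Q(\xi)^2}.
$$
Condition on $\xi$. By Lemma 1, $L_jf=w^{\rm T}z_j(f)$ with $|w|\le C2^{j\alpha}$. Hence $|L_jg|\le C2^{j\alpha}\Omega_j(g)$.

For $h\in H^t$, let $v$ equal the average of $h$ on each cube of $\mathcal C_l$. Then $w^{\rm T}\{v\circ z_j(\xi)\}=\int_Gh$. Sobolev embedding gives $\|h-v\|\le C2^{-l\gamma}\|h\|_t$, where $\gamma=\min(\theta,1)/2$. Lemma 2, with Hölder exponent close to $\alpha$, gives for some $\delta>0$
$$
\Big|L_j(h\xi)-\int_Gh\Big|\le C\{2^{j\alpha}\Omega_j(h)+2^{-j\delta}\|h\|_t\}.
$$
Let $\bar L_J=J^{-1}\sum_{j=J+1}^{2J}L_j$. Since $\alpha\le t$, the Cauchy–Schwarz inequality and (A2) yield
$$
|\bar L_Jg|+\Big|\bar L_J(h\xi)-\int_Gh\Big|\le CJ^{-1/2}(\|g\|_t+\|h\|_t).
$$
By independence and (A1), $E\{(\bar L_J\mu-\int_Ga)^2\mid\xi,\psi\}\le C/J$ for large $J$. Thus $\bar L_J\mu\to\int_Ga$ almost surely along the squares $J=1,4,9,\ldots$

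The statistic $\bar L_J\mu$ is $\mathcal F$-measurable and involves no hyperparameter. It requires only that $k$ be large enough. Taking a further limit as $k\to\infty$, and letting $G$ vary, shows that $a1_{\mathcal A}$ is $\mathcal F$-measurable.

*Step 3: failure off $\mathcal A$.* Condition on $(\psi,\xi)$. We find $h\neq0$ in $H_a$ with $h\xi\in H^{\nu_\eta+d/2}$. If $\alpha>\nu_\eta+d/2$, take $h=1$. Otherwise $\alpha>\nu_a+d/2$, and we take $h=\phi/\xi$, with $\phi\ne0$ smooth and compactly supported where $\xi\ne0$.

The pair $(h,-h\xi)$ lies in the Cameron–Martin space of $(a,\eta)$. Therefore $(a,\eta)=\zeta(h,-h\xi)+W$, where $\zeta$ is a nondegenerate normal variable independent of $W$. The function $\mu$ does not depend on $\zeta$. Hence, given $(\psi,\xi,W)$ and all the data, $a$ has no atoms.

It follows that, off $\mathcal A$, any possibly randomized function of the data equals $a$ with probability zero. This excludes consistent estimators. Applied to a draw from the conditional law $\Pi_\infty$ of $a$ given $\mathcal F$, it shows that $\Pi_\infty$ gives no mass to the true value.

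*Step 4: conclusion.* By the martingale argument of Doob (1949), the posterior of $(p,\mu,a)$ converges weakly on $C(\mathcal D)^3$, almost surely, to its conditional law given $\mathcal F$. The $(p,\mu)$ marginal of this limit is degenerate at the truth, which gives (i). By Step 2 so is the $a$ marginal on $\mathcal A$, which gives (ii). Off $\mathcal A$, the limiting upper posterior mass of a closed $L^2$ ball is at most its $\Pi_\infty$ mass, and Step 3 gives (iii). □

### *Proof of Theorem 2(i)*

The first lemma transfers a rate from an estimator to the hierarchical posterior. It is not conditional on $\psi$.

LEMMA 3. *Let $\Theta\subset\mathcal A$ be an event determined by $\psi$, with positive probability. If possibly randomized estimators satisfy ${\rm pr}(\|\hat a_n-a_0\|>r_n\mid\Theta)\to0$, then $E\{\Pi_n(\|a-a_0\|>2r_n)\mid\Theta\}\to0$.*

*Proof.* Let $\mathcal F_n$ be generated by the first $n$ observations, and adjoin any independent randomization to $\mathcal F_n$ and $\mathcal F$. Put $q_n={\rm pr}(\Theta\mid\mathcal F_n)$, $q={\rm pr}(\Theta\mid\mathcal F)$ and $B_n=\{\|\hat a_n-a_0\|>r_n\}$. By the proof of Theorem 1, $q$ vanishes off $\mathcal A$ and $B_n\cap\mathcal A\in\mathcal F$. Thus
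$$
E\{1_\Theta\,{\rm pr}(B_n\mid\mathcal F_n)\}=E(q_n1_{B_n})\le E|q_n-q|+{\rm pr}(B_n\cap\Theta)\to0 .
$$
The triangle inequality completes the proof. □

We now construct an estimator with error $O_p(\varepsilon_n)$ given $\psi$, using only the five hyperparameters fixed by $\Theta$. As in regression calibration (Carroll et al., 2006), we replace $\xi$ by its conditional mean. Let $s=(s_1,\ldots,s_n)$, $m=E(\xi\mid s)$ and $\Lambda=E(1/\min p\mid s)$. Write $\bar f=\int_{\mathcal D}f$ and $T=\alpha+d/2$.

LEMMA 4. *Given $s$, every finite signed measure $L$ satisfies*
$$
{\rm var}(L\xi\mid s)\le C\Lambda\sup_{f\in H^T,\,f\neq0}\frac{(Lf)^2}{\|f\|_T^2+n\|f-\bar f\|^2}.
$$

*Proof.* If $\zeta\in\mathbb R^N$ has density proportional to $e^{-V}$ with $\nabla^2V$ positive definite, then ${\rm var}(b^{\rm T}\zeta)\le E\{b^{\rm T}(\nabla^2V)^{-1}b\}$ (Brascamp & Lieb, 1976). Expand $\xi=E\xi+\sum\zeta_qf_q$ in an orthonormal basis of its Cameron–Martin space, and truncate after $N$ terms. Given $s$, the coefficients have
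$$V=|\zeta|^2/2-\sum_i\xi(s_i)+n\log\int e^\xi .$$
In the direction $f=\sum b_qf_q$, the Hessian is
$$|b|^2+n\,{\rm var}_p(f)\ge c(\min p)(\|f\|_T^2+n\|f-\bar f\|^2),$$
since $\min p\le1$. This proves the bound for the truncated model. The expansion converges uniformly almost surely, and the supremum of the uniform norms of its partial sums has Gaussian tails by Fernique's theorem. Dominated convergence therefore allows $N\to\infty$. □

*Step 1: a good event.* Put $\kappa=\alpha/(2t)$. Choose $\alpha'<\alpha$ larger than both $\alpha-\kappa$ and $\alpha(\alpha+d)/(2\alpha+d)$, and choose $J$ with $2^J\asymp n^{1/(\alpha+d)}$. Given $\epsilon>0$, there is $M$ such that, for large $n$, the following event $G_n$ has probability at least $1-\epsilon$.

(a) $\Lambda\le M$ and $\|m\|_{C^{\alpha'}}\le M$.

(b) Given $s$, there is probability at least $1/2$ that $\|\xi\|_{C^{\alpha'}}\le M$ and Lemma 1 holds for $\xi$ with $j_1\le M$.

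(c) Each $Q\in\mathcal C_{J+A}$ contains between $n|Q|/M$ and $Mn|Q|$ locations.

Properties (a) and (b) follow from Markov's inequality. Property (c) follows from binomial tail bounds given $\xi$, since $n2^{-Jd}$ grows as a power of $n$. The event $G_n$ is determined by $s$. We work on it, and let constants depend on $M$.

By (c), (A3) and the subcube property of polynomials, for bounded $f$ and any polynomials $P_Q$ of degree less than $2k$,

$$
\frac1n\sum_if(s_i)^2\le C\{\|f\|^2+\Omega_J(f)^2\}, \tag{A4}
$$

$$
\|f\|^2\le C\Big\{\frac1n\sum_if(s_i)^2+\sum_{Q\in\mathcal C_J}|Q|\sup_Q(f-P_Q)^2\Big\}. \tag{A5}
$$

*Step 2: a coercivity inequality.* We claim that, for large $n$ and all $h\in H_a$, $g\in H^t$,

$$
I_n\|h\|^2\le CR^2,\qquad R^2=\|h\|_a^2+\|g\|_t^2+\sum_i(hm-g)(s_i)^2. \tag{A6}
$$

Let $\xi$ have the properties in (b). Apply Lemmas 1–2 with $l=\lfloor(1-\kappa)j\rfloor$ and $v=h_l$ to obtain
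$$
c2^{-j\alpha}\|h_l\|\le|z_j(h\xi)|+C\Omega_j(h)+C2^{-j\alpha'}\{\Omega_l(h)+2^{-\kappa j}\|h_l\|\}.
$$
Because $\alpha'+\kappa>\alpha$, the last term can be absorbed on the left for $j\ge j_2$, a constant. Also $\|h\|\le\|h_l\|+\Omega_l(h)$. By (A2), $2^{-j\alpha'}\Omega_l(h)\le C2^{-j(t+\delta)}R$, where $\delta=\alpha'-\alpha/2>0$. Squaring, taking expectations given $s$ and using (b), we find

$$
2^{-2j\alpha}\|h\|^2\le C\big[E\{|z_j(h\xi)|^2\mid s\}+\Omega_j(h)^2+2^{-2j(t+\delta)}R^2\big]. \tag{A7}
$$

Since $|z_Q(hf)|\le|\bar f|\,|z_Q(h)|+\|\chi_Qh\|\,\|f-\bar f\|$, Lemma 4 gives ${\rm var}\{z_Q(h\xi)\mid s\}\le C\{z_Q(h)^2+\|\chi_Qh\|^2/n\}$. Summing over $Q$,
$$
E\{|z_j(h\xi)|^2\mid s\}\le|z_j(hm)|^2+C\{\Omega_j(h)^2+2^{jd}\|h\|^2/n\}.
$$
Next, $|z_j(hm)|\le\Omega_j(g)+\|hm-g\|$. Apply (A5) with $P_Q=h_Jm_J-g_J$, whose error on $Q$ is at most $e_Q(h)\|m\|_\infty+e_Q(m)\sup_Q|h_J|+e_Q(g)$. With (A2) and (A3), this gives
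$$
\|hm-g\|^2\le C\{(n^{-1}+2^{-2Jt})R^2+2^{-2J\alpha'}\|h\|^2\}.
$$

Let $j_n$ be the largest integer with $2^{j_n}\le c_2n^{1/\{2\max(\alpha,\theta)+d\}}$. For small enough $c_2$, large $n$ and $j\le j_n$, both $2^{jd}\|h\|^2/n$ and $2^{-2J\alpha'}\|h\|^2$ can be absorbed on the left of (A7). The second absorption uses $\alpha'/(\alpha+d)>\alpha/(2\alpha+d)$. Hence, for $j_2\le j\le j_n$,
$$
2^{-2j\alpha}\|h\|^2\le C\big[\Omega_j(h)^2+\Omega_j(g)^2+\{2^{-2j(t+\delta)}+n^{-1}+2^{-2Jt}\}R^2\big].
$$
Multiply by $2^{2jt}$ and sum over these $j$. The right side is at most $CR^2$, by (A2) and because $2^{2j_nt}\le Cn$ and $j_n\le J$. On the left, $\sum2^{j\Delta}\asymp I_n$, including when $\Delta=0$. This proves (A6).

Outside the constant model, choose $l$ with $2^{l(2\nu_a+d)}\asymp I_n$. By (A2), (A3) and (A6),

$$
\|h\|_\infty^2\le C2^{ld}\{\|h\|^2+\Omega_l(h)^2\}\le C\varepsilon_n^2R^2. \tag{A8}
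$$

In the constant model the same bound is immediate from (A6).

*Step 3: the estimator.* Fix $s_*\in\mathcal D$. Put $\hat a(s_*)=\sum w_iy_i$, where $w$ minimizes

$$
\|mL-\delta_{s_*}\|_{a*}^2+\|L\|_{t*}^2+|w|^2,\qquad L=\sum w_i\delta_{s_i}. \tag{A9}
$$

Here $\delta_{s}$ is a point mass and $mL$ is the measure $f\mapsto L(mf)$. The minimizer solves a nonsingular linear system, so it is measurable in $(s,s_*)$. It does not depend on $M$.

In the Hilbert space $H_a\times H^t\times\mathbb R^n$, consider the subspace of triples $(h,g,v)$ with $v_i=(hm-g)(s_i)$ for all $i$. Its annihilator consists of the functionals $\sum w_i\{(hm-g)(s_i)-v_i\}$. The minimum of (A9) is the squared distance from the functional $h(s_*)$ to this annihilator. That distance equals the norm of the functional on the subspace. By (A8), the minimum is at most $C\varepsilon_n^2$.

Now decompose

$$
\hat a(s_*)-a(s_*)=(mL-\delta_{s_*})a+L\{a(\xi-m)\}+L\eta+\sum w_i\{y_i-\mu(s_i)\}. \tag{A10}
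$$

The pair $(a,\eta)$ is independent of $(\xi,s)$. By (A1), the first, third and fourth terms have second moments at most $C\varepsilon_n^2$ given $s$.

For the second term, condition also on $a$. By (A2), (A4) and $n2^{-2JT}\le C$, every $f\in H^T$ satisfies $\sum(f-\bar f)(s_i)^2\le C(n\|f-\bar f\|^2+\|f\|_T^2)$. Writing $L(af)=\bar f\,La+L\{a(f-\bar f)\}$ and applying Lemma 4 gives
$$
E[L\{a(\xi-m)\}^2\mid s,a]\le C\Big\{(La)^2+\sum w_i^2a(s_i)^2\Big\}.
$$
Its expectation given $s$ is at most $C(\|L\|_{t*}^2+|w|^2)\le C\varepsilon_n^2$.

These bounds are uniform in $s_*$, so $E(\|\hat a-a\|^2\mid s)\le C\varepsilon_n^2$ on $G_n$. Since $\epsilon$ is arbitrary, $\|\hat a-a\|=O_p(\varepsilon_n)$ for every $\psi$ in $\Theta$. Dominated convergence over $\psi$ and Lemma 3 complete the proof. □

### *Proof of Theorem 2(ii)*

Here $\theta=\nu_\eta$. We use integration by parts, as in the van Trees inequality (Gill & Levit, 1995). A second integration by parts accounts for the fact that the high frequencies of $\xi$ are hidden.

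We first embed $\xi_r$ in a periodic field, following Bachmayr et al. (2018). Multiply its covariance by a dilation of a smooth cutoff, equal to one on a ball of radius $R>d^{1/2}$ and zero outside radius $2R$. The part removed tends to zero in the Schwartz space as $R\to\infty$. For large $R$, the Fourier transform of the product therefore lies between zero and twice the spectral density. Periodizing with period $4R$ gives, in law on $\mathcal D$,
$$
\xi_r=\sum_q\lambda_q^{1/2}\zeta_qg_q,\qquad 0\le\lambda_q\le C(1+|\omega_q|)^{-2\alpha-d}.
$$
The $\zeta_q$ are independent standard normal variables, and the $g_q$ are orthogonal sines and cosines with lattice frequencies $\omega_q$.

Put $K=n^{1/\{2\max(\alpha,\theta)+d\}}$. Let $K'=K$ if $\alpha\le\theta$, and $K'=n^{1/(2\alpha)}$ otherwise. Split $\xi=\xi_1+\xi_2+\xi_3$ according to $|\omega_q|\le K$, $K<|\omega_q|\le K'$ and $|\omega_q|>K'$, including the trend in $\xi_1$.

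Outside the constant model, take $N\asymp I_n^{d/(2\nu_a+d)}$ disjoint translates of a smooth bump of width of order $I_n^{-1/(2\nu_a+d)}$, each with unit $L^2$ norm. In the constant model take $N=1$ and the function $1$. In both cases $N/I_n\asymp\varepsilon_n^2$. Each such function $\phi$ satisfies

$$
\|\phi\|_t^2+\|\phi\|_a^2\le CI_n,\qquad \|\phi g_q\|_t^2\le C\{I_n+(1+|\omega_q|)^{2t}\}. \tag{A11}
$$

The first bound uses $\nu_a\ge\nu_\eta$. The second holds because multiplication by $g_q$ shifts frequencies by $\pm\omega_q$.

The loglikelihood derivatives for a shift of $\eta$ and of $\xi$ in direction $v$ are, respectively,
$$
D_\eta(v)=\sigma^{-2}\sum_i\{y_i-\mu(s_i)\}v(s_i),\qquad D_\xi(v)=\sum_i\Big\{v(s_i)-\int vp\Big\}+D_\eta(av).
$$
Given the fields, their second moments are at most $Cn\int v^2p$ and $Cn(1+\|a\|_\infty^2)\int v^2p$. The derivative for a shift of $a$ in direction $\phi$ is $D_\eta(\phi\xi)$.

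Write $\langle v,\eta\rangle$ and $\langle v,a\rangle$ for the Paley–Wiener integrals of the centred fields. These are normal, with variance equal to the squared Cameron–Martin norm of $v$. Let $F$ be a bounded function of $a$ and the data. Gaussian integration by parts in $\eta$ gives $E\{FD_\eta(v)\}=E(F\langle v,\eta\rangle)$ for $v=\phi\xi_1$ and $v=\phi\xi_2$.

Put $W_q=\langle\phi g_q,\eta\rangle$ and $U=\sum_{K<|\omega_q|\le K'}\lambda_qW_qg_q$. Integration by parts in each of the finitely many $\zeta_q$ in $\xi_2$ gives $E(F\langle\phi\xi_2,\eta\rangle)=E\{FD_\xi(U)\}$. Thus

$$
E\{FD_\eta(\phi\xi)\}=E(FS),\qquad S=\langle\phi\xi_1,\eta\rangle+D_\xi(U)+D_\eta(\phi\xi_3). \tag{A12}
$$

We show that $ES^2\le CI_n$. By (A11), the first term has second moment at most
$$CI_n+C\sum_{|\omega_q|\le K}(1+|\omega_q|)^{2\theta-2\alpha}\le CI_n .$$
For the third term, $\max p$ has all moments, so $E\{\xi_3(s)^2p(s)\}\le C(K')^{-2\alpha}$. Its second moment is therefore at most $Cn(K')^{-2\alpha}\le CI_n$.

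The second term vanishes unless $\alpha>\theta$, in which case $n=K^{2\alpha+d}$. As $U$ is independent of $(\xi,a)$, orthogonality on the torus and (A11) give
$$
ED_\xi(U)^2\le Cn\sum_{|\omega_q|>K}\lambda_q^2(I_n+|\omega_q|^{2t})\le C(I_nK^{-2\alpha}+K^\Delta)\le CI_n .
$$

Now let $X=\int(\hat a-a)\phi$ and $F=\arctan(X/u)$, with $u>0$. Integration by parts in $a$, followed by (A12), yields
$$
E\Big(\frac{u}{u^2+X^2}\Big)=E\{F(S-\langle\phi,a\rangle)\}\le CI_n^{1/2}.
$$
Hence ${\rm pr}(|X|\le u)\le CuI_n^{1/2}$.

If $\|\hat a-a\|\le c\varepsilon_n$, Bessel's inequality forces $|X|\le c\varepsilon_n(2/N)^{1/2}$ for at least half of the $N$ functions $\phi$. The expected fraction for which this holds is at most $Cc$, so Markov's inequality gives the result. The posterior statement follows by taking $\hat a$ to be a posterior draw. □

### *Proof of Theorem 3*

We construct countably many estimators that use no hyperparameters. Fix $k$ and rational numbers $0\le\varsigma<\varpi$ and $\vartheta>0$. Choose levels $l,j,J$ with
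$$2^{-l}\asymp b=n^{-\varsigma},\qquad 2^{-j}\asymp r=n^{-\varpi},\qquad 2^{-J}\asymp n^{-1/2+\vartheta}.$$
We analyse the estimator at any $\psi$ in $\mathcal R$ for which $k$ is large enough and $\varpi(\alpha+1)<1/2-2\vartheta$.

Take two disjoint subsamples whose sizes are independent Poisson variables with mean $n/3$. Their total size exceeds $n$ with vanishing probability. Given the fields, they are independent Poisson processes. In each subsample, the count $N_q$ in a cell $q\in\mathcal C_J$ has mean $\lambda_q\asymp n^{2\vartheta}$.

Define step functions $X$ and $Y$ as follows. On $q$, let $X$ be the harmonic number $H(N_q)=\sum_{i=1}^{N_q}i^{-1}$, and let $Y$ be the mean outcome in $q$. Both are zero in an empty cell. The harmonic number is a nearly unbiased substitute for the logarithm (Grassberger, 1988). Indeed,
$$EH(N_q)=\int_0^{\lambda_q}(1-e^{-x})x^{-1}dx=\log\lambda_q+{\rm const}+O(e^{-\lambda_q}).$$

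Let $f^\circ$ denote the cellwise average of $f$. The oscillations of $\xi$ and $\mu$ on a cell are $O\{2^{-J(1/2-\vartheta)}\}$. The logarithm of the cell average of $e^\xi$ differs from $\xi^\circ$ by at most a constant times the squared oscillation of $\xi$. The $p$-weighted cell average of $\mu$ differs from $\mu^\circ$ by at most a constant times the product of the two oscillations. Thus, given the fields,

$$
X={\rm const}+\xi^\circ+b_X+e_X,\qquad Y=\mu^\circ+b_Y+e_Y, \tag{A13}
$$

where $b_X,b_Y$ are nonrandom and uniformly $O(n^{-1/2+2\vartheta})$, and $e_X,e_Y$ have mean zero and are independent across cells.

Every moment norm of the cell errors is $O(\lambda_q^{-1/2})$. For $e_X$ this follows from $|H(N)-H(N')|\le|N-N'|/\{1+\min(N,N')\}$ with $N'=\lfloor\lambda_q\rfloor$, and for $e_Y$ by conditioning on $N_q$. By the Marcinkiewicz–Zygmund inequality, every moment norm of $\int ve_X$ and $\int ve_Y$ is $O(n^{-1/2}\|v\|)$ for nonrandom $v$.

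Let $X'$ come from the first subsample, and $(X,Y)$ from the second. We use $X'$ as an instrument. For $v\in V_l$, put $\mathsf Av=v\circ z_j(X')$ and $\mathsf Bv=z_j(vX)$. Define $\hat a\in V_l$ by
$$
(\mathsf Av)^{\rm T}\{z_j(Y)-\mathsf B\hat a\}=0\qquad(v\in V_l),
$$
and set $\hat a=0$ if this system is singular.

For large $n$, each $\chi_Q$ is constant on cells, so $z_Q\{P(\xi^\circ-\xi)\}=z_Q\{(P-P^\circ)(\xi^\circ-\xi)\}$. The constant in (A13) is removed by the vanishing moments. A union bound over the cubes and a polynomial basis now shows that, with probability tending to one,
$$
|z_Q\{P(X-\xi)\}|\le Cn^{-1/2+2\vartheta}r^{-1}\|P\|_{L^2(Q)}=o(r^\alpha)\|P\|_{L^2(Q)}
$$
for all $Q\in\mathcal C_j$ and all polynomials $P$ of degree less than $k$. The same holds for $X'$.

Together with Lemma 2, this shows that $\mathsf Av$ and $\mathsf Bv$ both differ from $v\circ z_j(\xi)$ by $o(r^\alpha)\|v\|$, uniformly in $v$. By Lemma 1,
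$$|\mathsf Av|\ge cr^\alpha\|v\|,\qquad (\mathsf Av)^{\rm T}\mathsf Bv\ge|\mathsf Av|^2/2 .$$
Let $\tilde a$ be the $L^2$ projection of $a$ on $V_l$. Let $\mathsf P$ be the orthogonal projection on the range of $\mathsf A$, which has dimension $O(b^{-2})$. Taking $v=\hat a-\tilde a$ gives
$$
\|\hat a-\tilde a\|\le Cr^{-\alpha}\,\big|\mathsf Pz_j\big[\eta+(a-\tilde a)\xi+\{Y-\mu-\tilde a(X-\xi)\}\big]\big| .
$$

For the first two terms, condition on $\xi$ and the locations in the first subsample. This fixes $\mathsf P$ and leaves $(a,\eta)$ with their prior law. For $g\in H^t$, $h\in H_a$ and $\alpha'<\alpha$, (A2) and Lemma 2 with $v=0$ give
$$
|z_j(g)|\le Cr^t\|g\|_t,\qquad |z_j\{(h-\tilde h)\xi\}|\le C(r^t+r^{\alpha'}b^{\nu_a+1})\|h\|_a .
$$
Applying (A1) to each coordinate in an orthonormal basis of the range, these two terms contribute $O_p\{b^{-1}(r^t+r^{\alpha'}b^{\nu_a+1})\}$. In the constant model $a=\tilde a$, and terms involving $\nu_a$ are absent.

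For the third term, condition on the fields and the first subsample, and use (A13) and $\|\tilde a\|_\infty\le C\|a\|_\infty$. We have $z_j(\mu^\circ-\mu)=0$. The biases contribute $O(n^{-1/2+2\vartheta})$, and the errors $O_p(b^{-1}n^{-1/2})$. Finally, $|z_j\{\tilde a(\xi^\circ-\xi)\}|\le C\|\tilde a-\tilde a^\circ\|=O(2^{-J}/b)$.

Since $\|a-\tilde a\|=O(b^u)$ for all $u<\nu_a$, taking $\alpha'$ close to $\alpha$ gives
$$
\|\hat a-a\|=O_p\{r^{-\alpha}b^{-1}(r^{\theta+1}+n^{-1/2+2\vartheta})+n^\vartheta b^{\nu_a}\}.
$$
Let $\varpi$ increase to $\varpi_0=1/\{2\max(\alpha,\theta)+2\}$ and let $\vartheta$ decrease to zero. Let $\varsigma$ approach $\varpi_0(\theta+1-\alpha)/(\nu_a+1)$, which is less than $\varpi_0$; in the constant model take $\varsigma=0$. The exponent in the last display then approaches that of $\varepsilon_n$.

For each estimator in this countable family and each rational $u$, consider the set of $\psi$ in $\mathcal R$ at which ${\rm pr}(\|\hat a-a\|>n^{-u}\mid\psi)\to0$. By dominated convergence and Lemma 3, the posterior contracts at rate $2n^{-u}$ on each such set of positive probability. Every $\psi$ in $\mathcal R$ belongs to one of these sets with $2n^{-u}\le n^\delta\varepsilon_n$ for large $n$. As there are countably many sets, the result follows. □

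### *Proof of Theorem 4*

We use three bounds. First, (A12) with $\phi=1$ holds for fixed $a$, and its left side is the derivative in $a$ of the mean of $F$ under $P_a$. Hence the total variation distance between $P_a$ and $P_{a_0}$ is at most $C|a-a_0|/\varepsilon_n$ when $|a-a_0|\le1$.

Second, the argument following (A10), with $a$ fixed, gives $E_a\{(\hat a-a)^21_{G_n}\}\le C(1+a^2)\varepsilon_n^2$. The probability of $G_n$ does not depend on $a$.

Third, there is a fixed $N$ such that, for every $R$, the event $G'=\{\max_{i\le N}|y_i|\le R\}$ satisfies $P_a(G')\le C(1+|a|)^{-4}$. To see this, use the Cauchy–Schwarz inequality and the moments of $\max p$. They give $P_a(G')\le CP'_a(G')^{1/2}$, where under $P'_a$ the locations are uniform and independent of the fields. Let $d_i$ be the smaller of one and the distance from $s_i$ to the earlier locations. A bump of radius $d_i$ in the Cameron–Martin space shows that the variance of $\xi(s_i)$, given its earlier values, is at least $cd_i^{2\alpha}$.

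Choose $0<\gamma\le1$ with $\gamma\alpha<d$. Condition on the locations, $\eta$ and the measurement errors, and bound the normal densities successively. This gives
$$P'_a(G')\le CE\prod_{i\le N}(|a|d_i^\alpha)^{-\gamma}\le C|a|^{-\gamma N},$$
so $N\ge8/\gamma$ suffices. In particular, $\int P_a(G')\pi(a)da<\infty$ for every $R$, and the posterior is almost surely proper for $n\ge N$.

Let $T_n=G_n\cap G'\cap\{|\hat a-a_0|\le M'\varepsilon_n\}$. We may choose the constants so that $P_{a_0}(T_n)\ge1-3\epsilon$ for large $n$. Put $B_n=\{a:|a-a_0|>M_n\varepsilon_n\}$. Chebyshev's inequality and the third bound give
$$
\int_{B_n}P_a(T_n)\pi(a)da\le\frac{C\varepsilon_n}{M_n}+C\int\min\{\varepsilon_n^2,(1+|a|)^{-4}\}da=o(\varepsilon_n).
$$
For small $c>0$, average the first bound over $|a-a_0|\le c\varepsilon_n$ and apply Bayes' theorem:
$$
E_{a_0}\{\Pi_n(B_n)1_{T_n}\}\le Cc+\frac{C}{c\varepsilon_n}\int E_a\{\Pi_n(B_n)1_{T_n}\}\pi(a)da
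=Cc+\frac{C}{c\varepsilon_n}\int_{B_n}P_a(T_n)\pi(a)da .
$$
Let $n\to\infty$, then $c\to0$, and finally $\epsilon\to0$. □
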